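# Penalized quasi likelihood estimation of a threshold hyperplane: which penalties select variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concave penalties for quasi likelihood functions that depend on the parameter through a linear threshold, as in maximum score estimation and empirical welfare maximization. The data are i.i.d. and satisfy density, noise and margin conditions. The dimension is fixed and the estimator is a global maximizer. For penalties weak enough at the nonzero coefficients to preserve the rate of convergence, we give a series test for selection consistency that is necessary and sufficient up to a constant in the exponent. The rules known for smooth models fail. No deterministic tuning sequence makes the Lasso, SCAD or MCP both consistent and selection consistent. In the cube root case, the Bridge penalty $\xi_n|\theta_j|^q$, $0<q\le1$, can combine selection consistency with the cube root rate if and only if $q<2/3$. For $\xi_n=n^\gamma$ in the admissible range, the probability of selecting a wrong model is of exact order $n^{1-\gamma/q}$.

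*Keywords*: Quasi likelihood analysis; Variable selection; Cube root asymptotics; Oracle property.

## 1 Introduction

A penalized estimator maximizes a criterion of the form
$$\mathbb H_n(\theta)-\sum_{j=1}^{\mathsf p}p_n^j(|\theta_j|).$$
The choice of penalty is usually guided by a principle of Fan and Li (2001): a singularity at the origin produces zeros, and flatness away from the origin removes bias. The SCAD, the MCP (Zhang, 2010) and the Bridge with any exponent $q<1$ (Frank and Friedman, 1993; Knight and Fu, 2000) follow this principle. In regular models they have the oracle property.

Kinoshita and Yoshida (2019) placed this theory in the quasi likelihood analysis of Yoshida (2011). They proved that a penalty preserves the polynomial type large deviation inequality, and deduced selection consistency, moment convergence and bounds on the probability of a wrong selection. Their selection theorem uses a Hölder bound on $\mathbb H_n$, their Condition [A7], which they verify by differentiation. This raises the question of which penalties select variables when no such bound holds.

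We answer this question for criteria that jump when an observation crosses a hyperplane. Let $\alpha\ge0$ be the order at which the signal vanishes on the true hyperplane. The rate of estimation is $r_n=n^{-1/(1+2\alpha)}$. The case $\alpha=1$ is that of Kim and Pollard (1990), and $\alpha=0$ is that of change-plane models. Suppose that $\theta^*$ has both zero and nonzero coordinates, and that Conditions [B1]–[B4] of Section 2 hold. Our results are as follows.

1. If the penalty satisfies the rate-preserving condition [B5], selection consistency is decided by whether
$$\sum_{\ell=1,2,4,\dots;\ \ell\le nr_n}\exp\Bigl(-c\,\frac{p_n^j(\ell/n)^2}{\ell}\Bigr)\to0$$
for the zero coordinates $j$. This is sufficient for one value of $c$ and necessary for another (Theorem 3).
2. The Lasso, SCAD and MCP cannot be both consistent and selection consistent for any deterministic tuning. If $\alpha>0$ and the tuning parameter tends to zero, they produce no zero at all, with probability tending to one (Corollary 1).
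3. The Bridge with $0<q\le1$ can be selection consistent at the rate $r_n$ if and only if
$$q<q_c:=\frac{1+\alpha}{1+2\alpha}$$
(Corollary 2). For $\alpha>0$ it can then be tuned to be equivalent to the oracle estimator in all moments (Theorem 5).
4. With weight $n^\gamma$ in the admissible range, the Bridge selects a wrong model with probability of exact order $n^{1-\gamma/q}$ (Theorem 6). In smooth models with all moments, this probability is smaller than every power of $n$.

The value $q_c=2/3$ for $\alpha=1$ comes from two different scales. One observation changes sides when $\theta_j$ moves by about $1/n$, so a zero survives only if $\xi_nn^{-q}\to\infty$. The rate $n^{-1/3}$ survives only if $\xi_n=O(n^{2/3})$.

The difficulty is that the first comparison takes place at the maximizer. This point is chosen by the data among polynomially many cells, so the observations near it could be atypical. Theorem 2 controls them at every scale, uniformly in the penalty and without logarithmic loss. The absence of such a loss is what settles the critical case $q=q_c$ and all tuning sequences of the SCAD.

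Earlier work on sparsity for these criteria restricts or penalizes the number of variables (Chen and Lee, 2018; Mukherjee et al., 2021), or smooths the criterion (Feng et al., 2022). Yoshida and Yoshida (2023) extend penalized quasi likelihood analysis in another direction, to non-identifiable models. We know of no earlier version of results 1–4.

Our method has precedents. Molchan (1999) relates the probability of staying below a level to the location of the maximum. Cattaneo et al. (2025) sum over disjoint locations to show that the argmax of a Gaussian process has a continuous distribution function. Closest is Appendix F of the preprint arXiv:2612.50438. In a study of distributional approximation, it compares measures near the maximum of the maximum score criterion and counts nearly maximal boxes. We do not claim that general idea. The inequality needed here is proved in full.

Section 2 gives the setting and Section 3 the large deviation inequality. Section 4 treats the observations near the maximizer. Sections 5–7 contain the results on selection, and Section 8 gives applications.

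## 2 Penalized quasi likelihood estimator

Let $\Theta\subset\mathbb R^{\mathsf p}$ be bounded and open, and let $\theta^*\in\Theta$. Let $(V_i,X_i,Y_i)$, $i\le n$, be independent copies of $(V,X,Y)\in\mathbb R\times\mathbb R^{\mathsf p}\times\mathbb R$. We consider
$$\mathbb H_n(\theta)=\sum_{i=1}^n|Y_i|\,1\{Y_i(\theta'X_i-V_i)\ge0\}.$$
Up to a term free of $\theta$, this is an upper semicontinuous version of $\sum_iY_i1\{V_i<\theta'X_i\}$.

Put $U=V-\theta^{*\prime}X$. Throughout, we assume the following for some $K\ge1$, $t_0>0$ and $\alpha\ge0$.

**[B1]** $|X|\le1$ and $E[XX']$ is positive definite. Given $X=x$, the variable $U$ has a density $f(t|x)\le K$, and $f(t|x)\ge1/K$ for $|t|\le t_0$.

**[B2]** $E[e^{|Y|/K}\mid U,X]\le K$. On $\{|U|\le t_0\}$, $P(1/K\le\pm Y\le K\mid U,X)\ge1/K$ for both signs.

**[B3]** The function $\mu(t,x)=E[Y\mid U=t,X=x]$ satisfies $t\mu(t,x)\le0$, and
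$$|t|^\alpha/K\le|\mu(t,x)|\le K|t|^\alpha\qquad(0<|t|\le t_0).$$

**[B4]** Each $p_n^j:[0,\infty)\to[0,\infty)$ is deterministic, nondecreasing and concave, and $p_n^j(0)=0$.

The estimator $\hat\theta_n$ is any measurable maximizer of $\mathbb H_n(\theta)-\sum_jp_n^j(|\theta_j|)$ over $\overline\Theta$. We use global maximizers because $\mathbb H_n$ is piecewise constant, so that local maximality says little. Probability spaces are complete, which makes the suprema below measurable.

Let $\mathcal J^{(0)}=\{j:\theta_j^*=0\}$ and $\mathcal J^{(1)}=\{j:\theta_j^*\ne0\}$. Both sets are assumed nonempty. We split vectors as $u=(u^{(0)},u^{(1)})$, and put $d=|\mathcal J^{(1)}|$ and $\mathcal L=\{u:u^{(0)}=0\}$. The estimator is *selection consistent* if $P(\hat\theta_n^{(0)}=0)\to1$. With $N=nr_n$, we have
$$r_n^\alpha=N^{-1/2},\qquad n^{q_c}r_n=nr_n^{1+\alpha}=\sqrt N .$$

We work at the scale $1/n$. The triples $(s_i,x_i,y_i)=(nU_i,X_i,Y_i)$ are called *points*. A point is *correct* at $u\in\mathbb R^{\mathsf p}$ if $y(u'x-s)\ge0$. Put
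$$F(u)=\mathbb H_n(\theta^*+u/n),\qquad\Lambda(u)=\sum_jp_n^j(|\theta_j^*+u_j/n|),\qquad\psi_j(t)=p_n^j(t/n).$$
Then $F(u)$ is the total weight $|y|$ of the points correct at $u$, and $\hat u=n(\hat\theta_n-\theta^*)$ maximizes $F-\Lambda$.

Let $\nu$ be the mean measure of the points. Its $(s,x)$-marginal is $f(s/n|x)\,ds\,P^X(dx)$. We write $\mathbf P$ and $\mathbf E$ when the points form a Poisson process with mean measure $\nu$.

The letters $c,C$ denote positive constants independent of $n$, and assertions are for large $n$. Sums over $\ell$ run over $\ell=1,2,4,\dots$. The closed ball with center $z$ and radius $\ell$ is $B(z,\ell)$. An *$\ell$-net* of a set is a maximal $\ell$-separated subset.

## 3 Large deviation inequality

Define the slab $A(z,\ell)=\{(s,x):|s-z'x|\le\ell\}$. For a Borel set $A$ of pairs $(s,x)$, let $F_A$ be the contribution to $F$ of the points in $A$, and put
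$$\tilde F_A=F_A-EF_A,\qquad W_A=\sup_{u,v\in\mathbb R^{\mathsf p}}|\tilde F_A(u)-\tilde F_A(v)|.$$
A point outside $A(z,\ell)$ has constant status on $B(z,\ell)$. Hence [B1] and [B3] give, for $u,v\in B(z,\ell)$ with $|u|,|v|\le\varrho\le t_0n$,
$$|F(u)-F(v)|\le W_{A(z,\ell)}+C(\varrho/n)^\alpha|u-v|.\tag{1}$$

**Lemma 1.** There is $\lambda_0>0$ such that, under both $P$ and $\mathbf P$, for all $z$, $\ell\ge1$ and $A\subset A(z,\ell)$,
$$E[e^{\lambda W_A}]\le Ce^{C\lambda^2\ell}\quad(0\le\lambda\le\lambda_0),\qquad P(W_A\ge t)\le C\exp\Bigl(-\frac{ct^2}{\ell+t}\Bigr)\quad(t\ge0).$$

*Proof.* Given their number $M$, the points in $A$ are i.i.d. Let $\phi_i(u)$ be their contributions to $F(u)$, with mean $\bar\phi(u)$. Then $|\bar\phi|\le C$ and
$$\tilde F_A=\sum_{i\le M}(\phi_i-\bar\phi)+(M-EM)\bar\phi .$$
Let $\zeta$ be the supremum norm of the first sum. Half-spaces form a VC class, so $E[\zeta\mid M]\le C\sqrt M$ by the maximal inequality for classes with a square integrable envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1).

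Replacing one point changes $\zeta$ by at most the sum of the old and new weights. By [B2], the increments of the Doob martingale of $\zeta$ therefore have bounded conditional exponential moments. For small $\lambda$ this gives
$$E[e^{\lambda\zeta}\mid M]\le e^{C\lambda\sqrt M+C\lambda^2M}\le Ce^{C\lambda^2M}.$$
The variable $M$ is binomial or Poisson with $EM\le2K\ell$, so $E[e^{t(M-EM)}]\le e^{2Kt^2\ell}$ for $|t|\le1$. The Cauchy–Schwarz inequality gives the first bound, and Markov's inequality gives the second. ∎

The next condition is assumed only where stated.

**[B5]** For $j\in\mathcal J^{(1)}$, $p_n^j(1)=o(n)$, and $p_n^j$ has a Lipschitz constant $\kappa_n=O(n^{q_c})$ on a fixed neighborhood of $|\theta_j^*|$.

By concavity, we may then also take $\kappa_n=o(n)$. Let $\mathbb Z_n^\dagger(u)=\exp\{(F-\Lambda)(u)-(F-\Lambda)(0)\}$ for $\theta^*+u/n\in\overline\Theta$. The following result uses the standard peeling argument.

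**Theorem 1.** Assume [B1]–[B5]. There is $R_0\ge1$ such that for all $R\ge R_0$,
$$P\Bigl(\sup_{|u|\ge RN}\mathbb Z_n^\dagger(u)\ge e^{-c\sqrt NR^{1+\alpha}}\Bigr)\le Ce^{-cR^{1+2\alpha}}.$$
In particular, $P(|\hat\theta_n-\theta^*|\ge Rr_n)\le Ce^{-cR^{1+2\alpha}}$.

*Proof.* Write $|u|=\rho N$. By [B1], [B3] and the boundedness of $\Theta$,
$$E[F(u)-F(0)]=-nE\bigl[|\mu(U,X)|;\ U\text{ lies between }0\text{ and }u'X/n\bigr]\le-c_0\sqrt N\rho^{1+\alpha}.$$
For a small $\eta>0$, the quantity $\Lambda(0)-\Lambda(u)$ is at most $C\kappa_nn^{-q_c}\sqrt N\rho$ if $|u|\le\eta n$. Otherwise it is at most $\Lambda(0)=o(n)$. In both cases it is at most $c_0\sqrt N\rho^{1+\alpha}/2$ for $\rho\ge R_0$. When $\alpha=0$, this uses $\kappa_n=o(n)$.

On a nonempty shell $\rho N\le|u|<2\rho N$, we therefore have
$$\log\mathbb Z_n^\dagger(u)\le W_{A(0,2\rho N)}-c_0\sqrt N\rho^{1+\alpha}/2.$$
Here $\rho^\alpha\le C\sqrt N$, since $\Theta$ is bounded. By Lemma 1, $W_{A(0,2\rho N)}$ reaches $c_0\sqrt N\rho^{1+\alpha}/4$ with probability at most $Ce^{-c\rho^{1+2\alpha}}$. Sum over $\rho=R,2R,4R,\dots$. ∎

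## 4 Observations near the maximizer

Let $1\le H=H_n=o(n)$ and $\mathcal U=[-H,H]^{\mathsf p}$. Let $\mathcal M$ be the set of maximizers of $F-\Lambda$ over $\mathcal U$. It is nonempty, and it contains $\hat u$ whenever $\hat u\in\mathcal U$. It depends only on the points in $A(0,\sqrt{\mathsf p}H)$. No constant in this section depends on the penalty.

**Lemma 2.** Uniformly over events $\mathcal E$ determined by the points in $A(0,\sqrt{\mathsf p}H)$,
$$P(\mathcal E)\le2\mathbf P(\mathcal E),\qquad P(\mathcal E)-\mathbf P(\mathcal E)\to0.$$
If $H\le n^{1-\eta}$ for some $\eta\in(0,1)$, then also $\mathbf P(\mathcal E)\le2P(\mathcal E)+O(n^{-m})$ for every $m$.

*Proof.* Let $M$ be the number of points in the slab, with mean $\bar M\le CH$. The law $P$ is $\mathbf P$ conditioned on a total of $n$ points. On the events considered, its density is therefore $g=\pi_{n-\bar M}(n-M)/\pi_n(n)$, where $\pi_a$ is the Poisson mass function with mean $a$.

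Stirling's formula gives $\sup g\le1+o(1)$, which implies the first two claims. It also gives $g\to1$ uniformly on $\{|M-\bar M|\le n^{1/2-\eta/4}\}$. If $H\le n^{1-\eta}$, the complement of this event has probability $O(n^{-m})$ by Bernstein's inequality. ∎

We next describe points that create a peak of $F$. By [B1], the support of $X$ contains a basis of $\mathbb R^{\mathsf p}$. Take small disjoint balls $\mathcal X_1,\dots,\mathcal X_{\mathsf p}$ around its elements, and a large $D\ge1$. Then, for every unit vector $e$, there is $k$ such that $e'x$ has constant sign and $|e'x|\ge1/D$ on $\mathcal X_k$. Define the $2\mathsf p$ *groups*
$$\Gamma_{k,\pm}(z,\ell)=\{x\in\mathcal X_k,\ \ \ell/2<\pm(s-z'x)\le\ell,\ \ 1/K\le\mp y\le K\}.$$
If $|z|+\ell\le t_0n$, each group has $\nu$-measure between $c\ell$ and $C\ell$. The groups have the following property.

(G) All points of all groups are correct on $B(z,\ell/2)$. At each $v\notin B(z,D\ell)$, all points of some group are incorrect.

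Put $\Phi=F-\Lambda-\tilde F_{A(z,\ell)}$. Let $G(z,\ell,h)$ be the event that
$$\Phi(u)\ge\sup_{\mathcal U}\Phi-h\quad\text{for some }u\in\mathcal U\cap B(z,\ell/2).$$
This event depends only on the points outside $A(z,\ell)$.

**Lemma 3.** If $\ell\ge1$, $|z|+\ell\le t_0n$ and $h\ge\sqrt\ell$, then
$$\mathbf P(G(z,\ell,h))\le4e^{Ch^2/\ell}\,\mathbf P(\mathcal M\subset B(z,D\ell)).$$

*Proof.* Write $A=A(z,\ell)$. Let $\mathcal S$ be the event that $\tilde F_A(u)>\tilde F_A(v)+h$ for all $u\in B(z,\ell/2)$ and $v\notin B(z,D\ell)$. It is independent of $G(z,\ell,h)$, and the two events together imply $\mathcal M\subset B(z,D\ell)$. It remains to bound $\mathbf P(\mathcal S)$ from below.

Let $\Gamma$ be the union of the groups. Define $\mathbf Q$ by adding an independent Poisson process with mean measure $\varepsilon\nu|_\Gamma$, where $\varepsilon=C_2h/\ell$. The centering in $\tilde F_A$ is kept unchanged.

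By Lemma 1, the original points satisfy $W_A\le C_1h$ with probability at least $3/4$. If $C_2$ is large, then with probability at least $3/4$ every group receives more than $K(C_1+1)h$ new points. By (G), $\mathbf Q(\mathcal S)\ge1/2$. Hence
$$\tfrac14\le\mathbf P(\mathcal S)\,\mathbf E[(d\mathbf Q/d\mathbf P)^2]=\mathbf P(\mathcal S)e^{\varepsilon^2\nu(\Gamma)}\le\mathbf P(\mathcal S)e^{Ch^2/\ell}.\qquad∎$$

The next theorem shows that a local event which is rare at every fixed location is also rare at the maximizer. The number of locations does not enter the bound.

**Theorem 2.** Assume [B1], [B2] and [B4]. Fix $L\ge1$ and $\lambda\in(0,\lambda_0]$. Let $\ell\ge1$, and let $\mathcal N\subset\mathcal U$ be $\ell$-separated. For $z\in\mathcal N$, let $\mathcal E_z$ be an event determined by the points in $A_z=A(z,2L\ell)$. Then
$$\sum_{z\in\mathcal N}\mathbf P\bigl(\mathcal E_z,\ \mathcal M\cap B(z,L\ell)\ne\emptyset\bigr)\le C\max_{z\in\mathcal N}\mathbf E\bigl[1_{\mathcal E_z}e^{\lambda W_{A_z}/\sqrt\ell}\bigr].\tag{2}$$
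The left side is also at most $C\max_z\mathbf P(\mathcal E_z)^{1/2}$. The constant $C$ depends only on $L$, $\lambda$ and the law of $(U,X,Y)$.

*Proof.* Let $\beta$ be the maximum in (2). Put $\ell_k=2^{k+1}L\ell$, and let $k_*$ be the least $k\ge0$ with $\ell_k\ge H$. For a constant $b\ge1$, let $\tau_z$ be the least $k<k_*$ with $W_{A(z,\ell_k)}\le b\sqrt{\ell_k}$. Put $\tau_z=k_*$ if there is no such $k$.

Let $w_0=W_{A_z}$ and $w_i=W_{A(z,\ell_i)\setminus A(z,\ell_{i-1})}$ for $i\ge1$. These variables are independent, and $W_{A(z,\ell_k)}\le\sum_{i\le k}w_i$. On $\{\tau_z\ge k\}$,
$$bk\le\sum_{i<k}\frac{W_{A(z,\ell_i)}}{\sqrt{\ell_i}}\le4\sum_{i<k}\frac{w_i}{\sqrt{\ell_i}}.$$
By Lemma 1, $\mathbf E[e^{\lambda w_i/\sqrt{\ell_i}}]\le C_1$. Moreover, $(\mathcal E_z,w_0)$ is independent of the other $w_i$. For large $b$, Markov's inequality gives
$$\mathbf P(\mathcal E_z,\ \tau_z\ge k)\le\beta\,(C_1e^{-\lambda b/4})^k\le\beta\,2^{-(\mathsf p+1)k}.\tag{3}$$

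Suppose that $\tau_z=k<k_*$ and that $\mathcal M$ meets $B(z,L\ell)$. Then $G(z,\ell_k,b\sqrt{\ell_k})$ occurs. This event is independent of $\mathcal E_z\cap\{\tau_z=k\}$, which is determined by the points in $A(z,\ell_k)$. By (3) and Lemma 3, the left side of (2) is at most
$$C\beta\sum_{k<k_*}2^{-(\mathsf p+1)k}\sum_{z\in\mathcal N}\mathbf P(\mathcal M\subset B(z,D\ell_k))+\beta\,2^{-(\mathsf p+1)k_*}|\mathcal N|.$$
The nonempty set $\mathcal M$ is contained in at most $C2^{\mathsf pk}$ of the balls $B(z,D\ell_k)$. Also $|\mathcal N|\le C2^{\mathsf pk_*}$. This proves (2).

For the last claim, take $\lambda=\lambda_0/2$ and apply the Cauchy–Schwarz inequality and Lemma 1. ∎

## 5 Consistency of variable selection

### 5.1 Upper bound

Maximizers within distance $1$ of $\mathcal L$ need a geometric argument. For $z\in\mathcal L\cap\mathcal U$, put
$$Q_z=\{v:|v^{(0)}|\le1,\ |v^{(1)}-z^{(1)}|_\infty\le1\}\subset B(z,\sqrt{\mathsf p}).$$

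**Lemma 4.** Let $M$ be the number of points in $A(z,2\sqrt{\mathsf p})$. There is a function $\Delta_z\in[0,1]$ of their pairs $(s_i,x_i)$ with the following properties.

(i) $\mathbf P(\Delta_z\le\delta\mid M)\le C(M+1)^{\mathsf p}\delta$ for $0\le\delta\le1$.

(ii) Let $u\in Q_z$, $|u^{(0)}|<\Delta_z$ and $|w|<\Delta_z$. Then there is $v\in Q_z$ with $v^{(0)}=w$ such that every point correct at $u$ is correct at $v$.

*Proof.* Write $v=(w,z^{(1)}+t)$. Consider the $M$ affine functions $v'x_i-s_i$ and the $2d$ functions $1\pm t_k$. For given $w$, the requirements in (ii) are weak sign constraints on some of these functions of $t\in\mathbb R^d$.

Call a subfamily a *circuit* if its linear parts in $t$ form a minimal dependent set. A circuit has at most $d+1\le\mathsf p$ members. It has a nontrivial linear combination that does not depend on $t$, unique up to scale.

By Farkas' lemma, the constraints are infeasible exactly when some nonnegative combination of them is a negative constant. It suffices to consider extreme rays of the cone of nonnegative combinations with zero linear part, and these are supported on circuits. Thus feasibility depends on $w$ only through the signs of the circuit combinations.

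A circuit without data functions does not involve $w$. For every other circuit, scale the combination so that the coefficients $a_i$ of the data functions satisfy $\sum|a_i|=1$. Let $b$ be its value at $w=0$. Its value at $w$ differs from $b$ by at most $|w|$. Define $\Delta_z$ as the minimum of $1$ and all these $|b|$. Then feasibility is the same for all $|w|<\Delta_z$, which proves (ii).

Given $M$ and the $x_i$, the $s_i$ are independent with bounded densities, by [B1]. Since some $|a_i|\ge1/\mathsf p$, each $b$ has a bounded conditional density. There are at most $C(M+1)^{\mathsf p}$ circuits, so (i) follows. ∎

Let $\psi=\min_{j\in\mathcal J^{(0)}}\psi_j$. It is concave and vanishes at $0$, so it is subadditive. Writing $\bar u=(0,u^{(1)})$, we get $\Lambda(u)-\Lambda(\bar u)\ge\psi(|u^{(0)}|)$.

**Proposition 1.** Assume [B1]–[B5]. There is $C_1$ such that, if $R_0\le R\le\log^2n$ and $\psi(N)\ge C_1R^{1+\alpha}\sqrt N$, then
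$$P(\hat\theta_n^{(0)}\ne0)\le C\int_0^1e^{-c\psi(t)}dt+C\sum_{\ell\le RN}\exp\Bigl(-\frac{c\,\psi(\ell)^2}{\ell+\psi(\ell)}\Bigr)+Ce^{-cR}.\tag{4}$$
The constant $c$ does not depend on the penalty.

*Proof.* Take $H=N\log^3n$. By Theorem 1 and Lemma 2, it suffices to bound the $\mathbf P$-probability that some $u\in\mathcal M$ has $|u|\le RN$ and $\delta:=|u^{(0)}|>0$. Such a $u$ satisfies
$$F(u)-F(\bar u)\ge\psi(\delta).\tag{5}$$

*Step 1: $\ell<\delta\le2\ell$ for a dyadic $\ell\in[1,RN]$.* Take an $\ell$-net of $\mathcal L\cap B(0,RN)$. For some $z$ in the net, $u,\bar u\in B(z,3\ell)$. By concavity,
$$\psi(\ell)\ge\frac{\ell\,\psi(N)}{RN}\ge\frac{C_1R^\alpha\ell}{\sqrt N}.$$
For large $C_1$, the last term of (1) is therefore at most $\psi(\ell)/2$. Hence (5) implies $W_{A(z,6\ell)}\ge\psi(\ell)/2$. Theorem 2 with $L=3$ and Lemma 1 give the term of index $\ell$ in (4).

*Step 2: $\delta\le1$.* Take a $1$-net of the same set. Then $u\in Q_z$ for some $z$ in the net. Let $T_z$ be the total weight of the points in $A_z=A(z,2\sqrt{\mathsf p})$. We claim that
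$$\psi(\Delta_z)\le T_z+C.\tag{6}$$
If $\delta\ge\Delta_z$, this follows from (5).

If $\delta<\Delta_z$, take $v$ from Lemma 4 with $w=-\Delta_zu^{(0)}/(2\delta)$. The segment from $u$ to $v$ meets $\mathcal L$ at a point $v_0\in\mathcal U$ with $|v_0-u|\le C\delta/\Delta_z$. Every point correct at $u$ is correct at $v_0$, so $F(v_0)\ge F(u)$. Since $u$ is a maximizer, $\Lambda(u)\le\Lambda(v_0)$. By concavity and [B5],
$$\frac{\delta}{\Delta_z}\psi(\Delta_z)\le\psi(\delta)\le C\,\frac{\kappa_n}{n}\,\frac{\delta}{\Delta_z}.$$
This proves (6).

Let $\mathcal E_z$ be the event (6), and let $\lambda=\min\{\lambda_0,1/(2K)\}$. We have $W_{A_z}\le T_z+C$. Using [B2] conditionally on the pairs $(s_i,x_i)$, and then Lemma 4(i), we obtain
$$\mathbf E[1_{\mathcal E_z}e^{\lambda W_{A_z}}]\le C\,\mathbf E[e^{2\lambda T_z-\lambda\psi(\Delta_z)}]\le C\,\mathbf E[K^M(M+1)^{\mathsf p}]\int_0^1e^{-\lambda\psi(t)}dt.$$
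The Poisson variable $M$ has bounded mean. Now (2) with $L=\sqrt{\mathsf p}$ gives the first term of (4). ∎

### 5.2 Lower bound

**Proposition 2.** Assume [B1]–[B4], and let $j\in\mathcal J^{(0)}$. Suppose that $H=o(n)$, $P(\hat u\in\mathcal U)\to1$ and $1\le\varrho\le H/(4D)$. There is $C_*$, and for each $\varepsilon>0$ there is $C_\varepsilon$, both independent of the penalty, of $H$ and of $\varrho$, such that
$$\bigl[P(\hat u_j=0,|\hat u|\le\varrho)-\varepsilon-o(1)\bigr]\,\Sigma_n\le C_\varepsilon\bigl[P(\hat u_j\ne0)+o(1)\bigr],\tag{7}$$
where
$$\Sigma_n=\sum_{\ell\le\varrho}\exp\Bigl(-C_*\Bigl[\frac{\psi_j(\ell)^2}{\ell}+\Bigl(\frac\varrho n\Bigr)^{2\alpha}\ell\Bigr]\Bigr).$$

*Proof.* Let $\mathcal Z$ be the event that $\mathcal M$ meets the set $\{u:u_j=0,|u|\le\varrho\}$. Fix $\ell\le\varrho$ and an $\ell$-net $\mathcal N$ of this set. Write $v^+=v+4D\ell e_j$, where $e_j$ is the $j$th unit vector. Put
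$$\mathcal E_z=\{W_{A(z,6D\ell)}+W_{A(z^+,2\ell)}>b\sqrt\ell\}.$$
Note that $A(z^+,2\ell)\subset A(z,6D\ell)$. By Lemma 1 and Theorem 2 with $L=3D$, we can choose $b=b(\varepsilon)\ge2$ so that the left side of (2) is at most $\varepsilon$.

Thus, with probability at least $\mathbf P(\mathcal Z)-\varepsilon$, there are $z\in\mathcal N$ and $u\in\mathcal M\cap B(z,\ell)$ such that $u_j=0$, $|u|\le\varrho$ and $\mathcal E_z$ fails. Then $u^+\in\mathcal U\cap B(z^+,\ell)$, and
$$\Lambda(u^+)-\Lambda(u)=\psi_j(4D\ell)\le4D\psi_j(\ell).$$
By (1), the event $G(z^+,2\ell,h)$ occurs with
$$h=b\sqrt\ell+C(\varrho/n)^\alpha\ell+4D\psi_j(\ell).$$

The balls $B(z^+,2D\ell)$, $z\in\mathcal N$, have bounded overlap and lie in $\{2D\ell\le v_j\le6D\ell\}$. Summing the bound of Lemma 3 over $z$ gives
$$\mathbf P(\mathcal Z)-\varepsilon\le Ce^{Ch^2/\ell}\,\mathbf P\bigl(\mathcal M\subset\{2D\ell\le v_j\le6D\ell\}\bigr).$$
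A number lies in at most two of the intervals $[2D\ell,6D\ell]$. Dividing by the exponential and summing over $\ell$, we obtain
$$(\mathbf P(\mathcal Z)-\varepsilon)\Sigma_n\le C_\varepsilon\mathbf P(\mathcal M\subset\{v_j>0\}).$$
Lemma 2 and $P(\hat u\in\mathcal M)\to1$ yield (7). ∎

### 5.3 The criterion and its consequences

For $j\in\mathcal J^{(0)}$, define
$$I_n^j(c)=\sum_{\ell\le N}\exp\Bigl(-c\,\frac{p_n^j(\ell/n)^2}{\ell}\Bigr).$$

**Theorem 3.** Assume [B1]–[B5]. There are constants $c_*,C_*>0$, independent of the penalty, such that the following hold.

(i) If $I_n^j(c_*)\to0$ for all $j\in\mathcal J^{(0)}$, then $P(\hat\theta_n^{(0)}=0)\to1$.

(ii) If $P(\hat\theta_{n,j}=0)\to1$, then $I_n^j(C_*)\to0$.

(iii) If $I_n^j(C_*)\to\infty$, then $P(\hat\theta_{n,j}=0)\to0$.

*Proof.* (i) Let $c_*$ be half of the constant $c$ in (4), and fix $R$. The first and last terms of the series show that $\psi(1)\to\infty$ and $\psi(N)/\sqrt N\to\infty$. So Proposition 1 applies. The integral in (4) tends to zero, because $\psi(t)\ge t\psi(1)$ on $[0,1]$. We split the sum in (4) into three parts.

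- The terms with $\psi(\ell)>\ell$ add up to at most $\sum_\ell e^{-c(\psi(1)+\ell)/4}$.
- The other terms with $\ell\le N$ add up to at most $\sum_jI_n^j(c_*)$.
- The remaining terms are bounded in number, and each is at most $e^{-c_*\psi(N)^2/(RN)}$.

All three parts tend to zero. Now let $R\to\infty$.

(ii), (iii) Given $\varepsilon$, use Theorem 1 to choose $R$ with $P(|\hat u|>RN)\le\varepsilon$. Apply (7) with $H=N\log^3n$ and $\varrho=RN$. For $\ell\le N$ we have $(\varrho/n)^{2\alpha}\ell\le R^{2\alpha}$. Hence
$$\bigl[P(\hat\theta_{n,j}=0)-2\varepsilon-o(1)\bigr]I_n^j(C_*)\le C'_\varepsilon\bigl[P(\hat\theta_{n,j}\ne0)+o(1)\bigr].$$
Both claims follow. ∎

The next theorem requires no assumption on the rate.

**Theorem 4.** Assume [B1]–[B4] and that $\hat\theta_n\to\theta^*$ in probability. Let $j\in\mathcal J^{(0)}$.

(i) If $P(\hat\theta_{n,j}=0)\to1$, then $p_n^j(1/n)\to\infty$.

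(ii) If $\alpha>0$ and $p_n^j(1/n)\to0$, then $P(\hat\theta_{n,j}=0)\to0$.

*Proof.* Choose $\varrho\to\infty$ with $\varrho=o(n)$ and $P(|\hat u|\le\varrho)\to1$. Apply (7) with $H=4D\varrho$.

In case (i), $\Sigma_n\to0$. Its first term shows that $\psi_j(1)\to\infty$.

In case (ii), $\psi_j(\ell)\le\ell\psi_j(1)\to0$ for each fixed $\ell$. Every fixed term of $\Sigma_n$ thus tends to one, so $\Sigma_n\to\infty$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

The Lasso, SCAD and MCP are $p_n^j=n\rho_{\lambda_n}$, where $\rho_\lambda(0)=0$ and $\rho_\lambda'(t)$ equals, respectively,
$$\lambda,\qquad\min\{\lambda,(a\lambda-t)_+/(a-1)\},\qquad(\lambda-t/a)_+,$$
for a fixed $a>1$.

**Corollary 1.** Assume [B1]–[B3]. For these three penalties, no deterministic sequence $\lambda_n$ makes $\hat\theta_n$ both consistent and selection consistent. If $\alpha>0$ and $\lambda_n\to0$, then $P(\hat\theta_{n,j}=0)\to0$ for every $j$.

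*Proof.* We have $p_n^j(1/n)\le\lambda_n$. By Theorem 4(i), the two properties together force $\lambda_n\to\infty$. Move a coordinate in $\mathcal J^{(1)}$ toward zero by a small fixed amount. This lowers the penalty by at least $cn\lambda_n$, while $\mathbb H_n$ changes by at most $\sum|Y_i|=O_p(n)$. That contradicts maximality.

If $\lambda_n\to0$, the penalty is $o(n)$ uniformly on $\overline\Theta$. Theorem 1 with zero penalty and $R=\eta/r_n$, $\eta>0$, then shows that $\hat\theta_n$ is consistent. This handles $j\in\mathcal J^{(1)}$, and Theorem 4(ii) handles $j\in\mathcal J^{(0)}$. ∎

**Remark 1.** For $\alpha>0$, the SCAD and MCP with a data-driven $\hat\lambda_n=o_p(1)$ also satisfy $P(\hat\theta_n^{(0)}=0)\to0$. To see this, choose deterministic $\lambda_n\to0$ with $P(\hat\lambda_n\le\lambda_n)\to1$. With probability tending to one, all maximizers for all $\lambda\le\lambda_n$ lie in a neighborhood of $\theta^*$ on which the penalty of $\theta^{(1)}$ is constant. Since $\rho_\lambda$ increases with $\lambda$, a maximizer for $\hat\lambda_n$ with $\theta^{(0)}=0$ is then a maximizer for $\lambda_n$. Corollary 1 applies to every choice of maximizer.

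For the Bridge, put
$$\gamma(q)=\max\Bigl\{q,\ \frac{q+\alpha}{1+2\alpha}\Bigr\}.$$

**Corollary 2.** Assume [B1]–[B3], and let $p_n^j(t)=\xi_nt^q$ with $0<q\le1$.

(i) Suppose that $\xi_n=O(n^{q_c})$ and $\xi_n=o(n)$. If $q\ne1/2$ or $\alpha=0$, selection consistency holds if and only if $\xi_nn^{-\gamma(q)}\to\infty$. If $q=1/2$ and $\alpha>0$, it holds when $\xi_n^2\ge Cn\log\log n$ and fails when $\xi_n^2\le cn\log\log n$.

(ii) Some deterministic sequence $\xi_n$ gives both $\hat\theta_n-\theta^*=O_p(r_n)$ and selection consistency if and only if $q<q_c$.

*Proof.* (i) Condition [B5] holds, and $\psi(\ell)^2/\ell=\xi_n^2n^{-2q}\ell^{2q-1}$. Over dyadic $\ell\le N$, these numbers form a geometric progression whose least term is of order $\xi_n^2n^{-2\gamma(q)}$. If $q\ne1/2$ or $N=1$, then $I_n^j(c)\to0$ exactly when this term diverges. If $q=1/2$ and $\alpha>0$, then $I_n^j(c)$ is of order $e^{-c\xi_n^2/n}\log n$. Apply Theorem 3.

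(ii) If $q<q_c$, then $\gamma(q)<q_c$. Take $\xi_n=n^\gamma$ with $\gamma$ strictly between these two values, and use (i) and Theorem 1.

Conversely, suppose that both properties hold. Move a coordinate of $\hat\theta_n^{(1)}$ toward zero by $r_n$. With probability tending to one, the penalty decreases by at least $c\xi_nr_n$. By (1) and Lemma 1, $\mathbb H_n$ changes by $O_p(\sqrt N)$. Hence $\xi_n=O(\sqrt N/r_n)=O(n^{q_c})$. Theorem 4(i) gives $\xi_nn^{-q}\to\infty$, so $q<q_c$. ∎

**Example 1.** The same computation applies to other penalties satisfying [B5]. The weighted Lasso $p_n^j(t)=\xi_n^jt$ is selection consistent if and only if $\xi_n^j/n\to\infty$ for all $j\in\mathcal J^{(0)}$. The subset penalty $\xi_n1\{t>0\}$ is selection consistent if and only if $\xi_nn^{-\alpha/(1+2\alpha)}\to\infty$.

## 6 Limit distribution and moment convergence

Let the oracle estimator $\hat\theta_n^o$ be any measurable maximizer of $\mathbb H_n$ over $\{\theta\in\overline\Theta:\theta^{(0)}=0\}$.

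**Theorem 5.** Assume [B1]–[B5] with $\alpha>0$ and $\kappa_n=o(n^{q_c})$. If $\hat\theta_n$ is selection consistent, then for every $m>0$,
$$E\bigl[|r_n^{-1}(\hat\theta_n-\hat\theta_n^o)|^m\bigr]\to0.$$
Consequently, if $r_n^{-1}(\hat\theta_n^o-\theta^*)$ has a limit law, then $r_n^{-1}(\hat\theta_n-\theta^*)$ converges to it with all moments.

*Proof.* Theorem 1, applied with and without the penalty, bounds all moments of both normalized estimators. It therefore suffices to prove convergence in probability.

Fix a closed ball $\mathcal K$ in $\mathcal L$ centered at $0$, and put $\mathbb G_n(v)=N^{-1/2}(F(Nv)-F(0))$ on $\mathcal K$. By [B1]–[B3], the mean functions are uniformly Lipschitz, and
$$c|v-w|\le\operatorname{Var}(\mathbb G_n(v)-\mathbb G_n(w))\le C|v-w|.$$
The third absolute moments of the summands add up to $O(N^{-1/2})\to0$.

Cover $\mathcal K$ by $C\delta^{-d}$ balls of radius $\delta$, and apply Lemma 1 to the doubled balls. The probability that the centered field oscillates by more than $\varepsilon$ on one of them has upper limit at most $C\delta^{-d}e^{-c\varepsilon^2/\delta}$. So $\mathbb G_n$ is asymptotically equicontinuous.

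By the Arzelà–Ascoli and Lyapunov theorems, every subsequence has a further subsequence converging weakly, in the supremum norm, to a continuous Gaussian field whose increments have positive variance. Such a field has almost surely a unique maximizer on $\mathcal K$ (Kim and Pollard, 1990, Lemma 2.6). Hence, for any $\varepsilon_n\to0$, the diameter of $\{v\in\mathcal K:\mathbb G_n(v)\ge\sup_{\mathcal K}\mathbb G_n-\varepsilon_n\}$ tends to zero in probability.

The function $N^{-1/2}\Lambda(Nv)$ oscillates by $O(\kappa_nn^{-q_c})=o(1)$ on $\mathcal K$. So both normalized estimators belong to such a set whenever they belong to $\mathcal K$. For large $\mathcal K$ and $n$, this has probability arbitrarily close to one. ∎

## 7 Probability of variable selection

**Theorem 6.** Assume [B1]–[B3]. Let $p_n^j(t)=n^\gamma t^q$ with $0<q<q_c$, $\gamma(q)<\gamma\le q_c$ and $\gamma<1$. Then
$$c\,n^{1-\gamma/q}\le P\bigl(\{j:\hat\theta_{n,j}=0\}\ne\mathcal J^{(0)}\bigr)\le C\,n^{1-\gamma/q}.$$

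*Proof.* Put $\delta_n=n^{1-\gamma/q}$, so that $\psi(t)=(t/\delta_n)^q$.

*Upper bound.* Apply (4) with $R=\log^2n$. For $1\le\ell\le RN$, we have $\psi(\ell)^2/\ell\ge n^{2(\gamma-\gamma(q))}/R$. Hence the hypothesis of Proposition 1 holds, and the last two terms of (4) are $O(n^{-m})$ for all $m$. The integral is at most $C\delta_n$. By Theorem 1, a coordinate in $\mathcal J^{(1)}$ is estimated as zero with probability at most $Ce^{-cn}$.

*Lower bound.* Take $H=N\log^3n$. By Theorem 1 and the last part of Lemma 2, it suffices to prove
$$\mathbf P(\mathcal M\cap\mathcal L=\emptyset)\ge c\delta_n.\tag{8}$$
By the upper bound, Theorem 1 and Lemma 2, $\mathcal M$ meets $\mathcal L\cap B(0,RN)$ with $\mathbf P$-probability tending to one. Take a $1$-net $\mathcal N$ of this set. For $z\in\mathcal N$, put $A_z=A(z,2D)$ and $\Phi_z=F-F_{A_z}-\Lambda$. Let $T_z$ be the total weight of the points in $A_z$.

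On $B(z,2D)$, the function $F-F_{A_z}$ is constant. The penalty of the coordinates in $\mathcal J^{(1)}$ varies there by $O(n^{\gamma-1})=o(1)$. Theorem 2 with $L=D$ and $\mathcal E_z=\{T_z>h\}$, for a large constant $h$, therefore gives
$$\sum_{z\in\mathcal N}\mathbf P(G_z)\ge\tfrac12,\qquad G_z=\Bigl\{\Phi_z(z)\ge\sup_{\mathcal L\cap\mathcal U}\Phi_z-h-1\Bigr\}.\tag{9}$$
The event $G_z$ is independent of the points in $A_z$.

We now place in $A_z$ a configuration whose best region just misses $\mathcal L$. Fix $j\in\mathcal J^{(0)}$, and let $\bar x$ be the projection of $x$ onto $\mathcal L\oplus\mathbb Re_j$. By [B1], there are disjoint sets $\mathcal X'_1,\dots,\mathcal X'_{d+1}$ of positive probability such that $|\det(\bar x_1,\dots,\bar x_{d+1})|\ge c$ whenever $x_i\in\mathcal X'_i$. For such vectors, write $e_j=\sum_ia_i\bar x_i$. Let $\delta=(2K)^{-1/q}\delta_n$.

We say that $d+1$ points form a *corner* if, for all $i$,
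$$x_i\in\mathcal X'_i,\qquad1/K\le|y_i|\le K,\qquad a_iy_i\ge0,\qquad s_i=w'x_i,$$
where the vertex $w\in\mathcal L\oplus\mathbb Re_j$ satisfies $|w^{(1)}-z^{(1)}|\le1/2$ and $0<w_j\le\delta$. The change of variables $w\mapsto(s_i)$ shows that the corners have $\nu^{\otimes(d+1)}$-measure at least $c\delta$.

All points of a corner are correct at $w$. If they were all correct at some $v\in\mathcal L$, we would get
$$0\le\sum_ia_i(v-w)'x_i=-w_j,$$
which is false.

Fix an integer $k>K(h+1+\mathsf pK)$. Let $\mathcal S_z$ be the event that the points in $A_z$ consist exactly of one corner and of $k$ points in each group $\Gamma_{i,\pm}(z,2)$. Corner points satisfy $|s-z'x|\le1$, so they belong to no group. Since $\nu(A_z\times\mathbb R)\le C$, we have $\mathbf P(\mathcal S_z)\ge c\delta$.

Suppose that $G_z\cap\mathcal S_z$ occurs. By (G), every $v\in\mathcal L\cap\mathcal U$ outside $B(z,2D)$ satisfies
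$$(F-\Lambda)(v)-(F-\Lambda)(z)\le h+1+\mathsf pK-k/K<0.$$
So the maximizers over $\mathcal L\cap\mathcal U$ lie in $B(z,2D)$. In particular, at most $C$ of the events $G_z\cap\mathcal S_z$ occur together.

Moreover, $F_{A_z}(w)=T_z$, whereas $F_{A_z}\le T_z-1/K$ on $\mathcal L$. For $v\in\mathcal L\cap B(z,2D)$, it follows that
$$(F-\Lambda)(w)-(F-\Lambda)(v)\ge\frac1K-\psi(\delta)-o(1)=\frac1{2K}-o(1)>0.$$
Hence $\mathcal M\cap\mathcal L=\emptyset$. Summing $\mathbf P(G_z)\mathbf P(\mathcal S_z)$ over $z$ and using (9) proves (8). ∎

## 8 Application

In each example, the covariates $(V,X)$ are assumed to satisfy [B1].

**Maximum score** (Manski, 1975). Let $Y=1$ if $\theta^{*\prime}X-V\ge\epsilon$, and $Y=-1$ otherwise. Suppose that, given $(V,X)$, the error $\epsilon$ has median zero and a density that is uniformly bounded above and away from zero on a fixed neighborhood of $0$. Then [B2] and [B3] hold with $\alpha=1$, for a small enough $t_0$.

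For example, the Bridge with $q=1/2$ and $\xi_n=n^{3/5}$ is equivalent to the oracle maximum score estimator. It selects a wrong model with probability of order $n^{-1/5}$. With $q=2/3$, no sequence $\xi_n$ gives both selection consistency and the cube root rate.

**Empirical welfare maximization** (Kitagawa and Tetenov, 2018). Let $\tau\in\{0,1\}$ be a randomized treatment with known probability $\pi\in(0,1)$. Let the outcome $O$ take values in a compact subset of $(0,\infty)$. Put
$$Y=O\Bigl(\frac{\tau}{\pi}-\frac{1-\tau}{1-\pi}\Bigr).$$
Up to an additive constant and ties, $\mathbb H_n(\theta)/n$ is the estimated welfare of the rule that treats when $V<\theta'X$. Condition [B2] holds, and $\mu$ is the conditional average treatment effect. Condition [B3] says that this effect changes sign, with order $\alpha$, across the hyperplane.

**Threshold volatility regression.** Let $w$ be a Wiener process and $t_i=ih$, $h=T/n$. Suppose that we observe the increments $Z_i=\sigma(V_i,X_i)(w_{t_i}-w_{t_{i-1}})$ together with the covariates. The covariates are i.i.d. and independent of $w$, and $\sigma$ is bounded above and away from zero.

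Fit the volatility $\sigma_1$ on $\{V<\theta'X\}$ and $\sigma_0$ elsewhere, where $0<\sigma_0<\sigma_1$ are given. Up to an additive constant and ties, the Gaussian quasi log likelihood is $\mathbb H_n$ with
$$Y_i=\tfrac12(\sigma_0^{-2}-\sigma_1^{-2})\bigl(h^{-1}Z_i^2-\bar\sigma^2\bigr),\qquad\bar\sigma^2=\frac{2\log(\sigma_1/\sigma_0)}{\sigma_0^{-2}-\sigma_1^{-2}}\in(\sigma_0^2,\sigma_1^2).$$
Condition [B2] holds, and $\mu$ is a positive multiple of $\sigma^2-\bar\sigma^2$.

If the two-regime model is true, then $\alpha=0$. Every Bridge exponent $q<1$ can then be used, while the SCAD and MCP fail.

Suppose instead that $\sigma^2-\bar\sigma^2$ has the sign of $-U$ and is of order $|U|$ near the hyperplane, as in the split point problem of Banerjee and McKeague (2007). Then $\alpha=1$, and the admissible exponents are exactly $q<2/3$.
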